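\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\diag}{\mathrm{diag}}

\title{On Spurious Valleys of One-hidden-layer Sparse Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning can destroy the benign loss landscape of a wide network.
Lin, Sun and Zhang proved that, at every width $p\geq 3$ and for every non-zero continuous activation vanishing at the origin, some network with two sparse layers has a spurious valley made of global minimizers of a sub-network.
We give a shorter proof of the full statement.
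Our valleys are the components of the set of parameters with output $\diag(1,3,0)$, when the target is $\diag(1,3,2)$.
One line of inequalities shows that this closed set is also open in its sublevel set, so it need not be parameterized or perturbed.
We also derive their complementary results on wide one-hidden-layer networks with a dense final layer from a single maximal-rank argument.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Removing connections makes a neural network cheaper to store and to evaluate, but it also removes directions along which the loss could decrease.
The damage can be described through \emph{spurious valleys}: components of sublevel sets on which the loss stays away from its infimum.
No continuous descent path leaves such a component.
Dense one-hidden-layer networks have none once they are wide enough \cite{venturi}.

Lin, Sun and Zhang \cite{lin} studied what remains of this guarantee after pruning.
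They distinguish SD nets (sparse first layer, dense final layer) from SS nets (both layers sparse).
Under mild assumptions, wide SD nets keep the guarantee.
Their main theorem \cite[Theorem 6]{lin} says that SS nets can lose it at any width.
A counterexample this basic deserves a proof that can be checked at a glance.

\paragraph{Main contribution}
We give such a proof. Table~\ref{table:res} compares it with the original.

\begin{itemize}
\item For SS nets, we prove \cite[Theorem 6]{lin} in full, including the statement about a sub-network (in Theorem~\ref{thm:ss}).
The idea is to describe one subset of a sublevel set in two ways, by an equation and by a strict inequality.
It is then closed and open, hence a union of components.
The proof cites no earlier result, and its only estimate is $2st\leq s^2+t^2$.
\item For SD nets, we obtain \cite[Theorem 1(1), Theorem 3 and Theorem 4]{lin} together (in Theorem~\ref{thm:sd} and Corollary~\ref{cor:analytic}).
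This part condenses a known method and is independent of the main proof.
\end{itemize}

We do not revisit the other two linear cases of \cite[Theorem 1]{lin}, or the extensions to deep networks.

\begin{table}[t]
\centering
\begin{tabular}{|p{0.2\textwidth}|p{0.38\textwidth}|p{0.3\textwidth}|}
\hline
Step & Lin, Sun and Zhang \cite{lin} & Theorem~\ref{thm:ss} \\
\hline
Describe the valley & Solve for it with two scale parameters, then choose their signs & The output is $\diag(1,3,0)$ \\
\hline
Isolate it & Perturb eight weights within point-dependent radii, then study the equality case & One chain of inequalities, valid on the whole sublevel set \\
\hline
Find a lower loss & Build a point using the intermediate value theorem & The output is $\diag(0,3,2)$ \\
\hline
Handle any width & Split off a second block of outputs & No separate step \\
\hline
\end{tabular}
\caption{The two proofs that SS nets can have spurious valleys.}
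\label{table:res}
\end{table}

\subsection{Related Work}

\paragraph{Landscape of neural networks}
Freeman and Bruna \cite{freeman} studied the connectedness of sublevel sets.
Venturi, Bandeira and Bruna \cite{venturi} excluded spurious valleys in wide dense networks by silencing a redundant neuron and giving it a new feature; see also \cite{nguyen19} and the exposition in \cite[Section 12.2]{petersen}.
The same move drives the positive results of \cite{lin} and our Theorem~\ref{thm:sd}.
The use of derivatives at the origin and a Vandermonde matrix in Corollary~\ref{cor:analytic} follows \cite{li,lin}.

\paragraph{Sparse networks}
Evci et al.\ \cite{evci} observed obstacles to training sparse networks experimentally.
Nguyen, Mukkamala and Hein \cite{nguyen18} ruled out bad valleys, defined through strict sublevel sets, for a class of networks with enough connections into the output layer.
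Le, Riccietti and Gribonval \cite{le} studied matrix factorization with fixed supports, which corresponds to the linear activation, and found spurious valleys for supports such as those of the LU decomposition.
As we recall their arguments, they also use diagonal targets to produce spurious minima, and they track the contribution to an entry shared by two rank-one terms. Both devices reappear below.

The proof nearest to ours, and the only earlier proof of the full theorem that we know, is the one in \cite{lin}.
We take from it the identity input, the two overlapping neurons, the connection to be deleted, and the use of the arithmetic--geometric mean inequality on two off-diagonal entries.
Our contribution is the open-and-closed argument that replaces its local analysis, together with a target and a placement of the extra neurons that make the other steps immediate.

\subsection{Organization}
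Section~\ref{sec:pre} fixes the setting.
Section~\ref{sec:sd} states the results for SD nets, whose proofs are in Appendix~\ref{app:sd}.
Section~\ref{sec:ss} contains the main proof and can be read directly after Section~\ref{sec:pre}.
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation}
Vectors are bold and matrices are capitalized.
We write $[n]=\{1,\dots,n\}$, $\bm e_i$ for the $i$-th coordinate vector, and $\|\cdot\|_F$ for the Frobenius norm.

\paragraph{Problem setup}
The columns of $X\in\R^{d_x\times n}$ and $Y\in\R^{d_y\times n}$ are the $n$ inputs and targets.
A network of width $p$ has weights $W=[\bm w_1,\dots,\bm w_p]^\top\in\R^{p\times d_x}$ and $U=[\bm u_1,\dots,\bm u_p]\in\R^{d_y\times p}$, and a continuous activation $\sigma\colon\R\to\R$ applied entrywise.
Its output and loss are
\[
M=U\sigma(WX),\qquad L(U,W)=\tfrac12\|M-Y\|_F^2 .
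\]
A first-layer bias, if present, is a constant row of $X$.
In a sparse network, prescribed entries of $U$ and $W$ are fixed at zero. The remaining entries, called connections, range over $\R$.
A \emph{sub-network} fixes further entries at zero, so its parameter space is a subspace of the original one.
We use the following notions as in \cite{lin}.

\begin{defn}[Effective network]
A network is effective if every input, hidden and output neuron lies on a directed path from an input to an output.
\end{defn}

\begin{defn}[Spurious minimum and spurious valley]
A spurious minimum is a local minimizer of $L$ that is not global.
A spurious valley is a connected component $\mathcal C$ of a sublevel set $\Omega(\lambda)=\{L\leq\lambda\}$ such that $\inf_{\mathcal C}L>\inf L$.
\end{defn}

\section{Sparse-dense Networks}\label{sec:sd}

Suppose that $U$ is dense.
Call $\bm w$ \emph{admissible} for neuron $j$ if it vanishes on the pruned inputs of that neuron, and put
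\[
V_j=\mathrm{span}\{\sigma(\bm w^\top X):\bm w\text{ is admissible for neuron }j\}\subseteq\R^n .
\]

\begin{thm}\label{thm:sd}
Suppose that for each $j\in[p]$, at least $\dim V_j$ neurons $k$ satisfy $V_k=V_j$.
Then every component of every non-empty sublevel set contains a global minimizer at which the rows of $\sigma(WX)$ span $V_1+\dots+V_p$.
In particular, the SD net has no spurious valleys.
\end{thm}

The proof looks at a point of the component where $\sigma(WX)$ has the largest rank.
Neurons with the same sparsity pattern have the same $V_j$, and $\dim V_j$ is by definition the upper intrinsic dimension of that pattern. Thus Theorem~\ref{thm:sd} contains \cite[Theorem 3]{lin}.
For the linear activation, $\dim V_j$ is at most the number of inputs of neuron $j$, which gives \cite[Theorem 1(1)]{lin}.

For analytic activations we use two assumptions, which follow from Assumptions 1 and 2 of \cite{lin}.

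\begin{assume}\label{ass:data}
Each hidden neuron is connected to some input coordinate whose $n$ sample values are non-zero and have distinct absolute values.
\end{assume}

\begin{assume}\label{ass:act}
The activation is real analytic, and there are integers $l\geq0$ and $q\geq1$ with $\sigma^{(l+kq)}(0)\neq0$ for $k=0,\dots,n-1$.
\end{assume}

\begin{cor}[{\cite[Theorem 4]{lin}}]\label{cor:analytic}
Under Assumptions~\ref{ass:data} and~\ref{ass:act}, an SD net of width $p\geq n$ has no spurious valleys, and $\sigma(WX)$ has rank $n$ for almost every choice of the unpruned weights.
\end{cor}

\section{Sparse-sparse Networks}\label{sec:ss}

We now prune the final layer as well.
The following is \cite[Theorem 6]{lin}, which is stated there for $p\geq3$.

\begin{thm}\label{thm:ss}
Let $\sigma$ be continuous with $\sigma(0)=0$ and $\sigma(\R)\neq\{0\}$, and let $p\geq2$.
Then some effective SS net of width $p$ has a spurious valley on the data $X=I_3$, $Y=\diag(1,3,2)$.
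More precisely, deleting one connection gives a sub-network whose set $\T$ of global minimizers is non-empty.
In the original network, every component of $\T$ is a spurious valley and every point of $\T$ is a spurious minimum.
\end{thm}

\begin{proof}
Connect neuron $1$ to inputs $1,2$ and outputs $1,2$, neuron $2$ to inputs $2,3$ and outputs $2,3$, and every other neuron to input $1$ and output $3$.
This is an effective SS net. Since $X=I_3$ and $\sigma(0)=0$, its output is
\[
M=\begin{pmatrix}a&0\\ b&c\\ 0&d\end{pmatrix}
\begin{pmatrix}\alpha&\beta&0\\ 0&\gamma&\delta\end{pmatrix}+r\,\bm e_3\bm e_1^\top
=\begin{pmatrix}a\alpha&a\beta&0\\ b\alpha&b\beta+c\gamma&c\delta\\ r&d\gamma&d\delta\end{pmatrix}.
\]
Here $a,b,c,d$ are final-layer weights, $\alpha,\beta,\gamma,\delta$ are the values of $\sigma$ at four first-layer weights, and $r$ comes from the other neurons.
Fix a non-zero $s\in\sigma(\R)$. With all other weights zero,
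\begin{align*}
(a,c,\alpha,\gamma)&=(1/s,\,3/s,\,s,\,s) &&\text{gives } M=D:=\diag(1,3,0)\text{ and }L=2,\\
(b,d,\beta,\delta)&=(3/s,\,2/s,\,s,\,s) &&\text{gives } M=\diag(0,3,2)\text{ and }L=1/2.
\end{align*}
Let $\T$ be the non-empty set of all parameters with $M=D$. We claim that
\begin{equation}\label{eq:clopen}
\T=\Omega(2)\cap\{c\gamma>2\}.
\end{equation}
If $M=D$, then $L=2$, while $a\alpha=1$ and $a\beta=0$ give $\beta=0$, so $c\gamma=3$.
For the converse, $Y=D+2\bm e_3\bm e_3^\top$ gives
\begin{equation}\label{eq:loss}
2L=\|M-D\|_F^2-4d\delta+4 .
\end{equation}
Hence every point of $\Omega(2)$ satisfies
\begin{equation}\label{eq:key}
2(c\gamma)(d\delta)\;\leq\;(c\delta)^2+(d\gamma)^2\;\leq\;\|M-D\|_F^2\;\leq\;4\,d\delta .
\end{equation}
In particular $d\delta\geq0$. If $c\gamma>2$, the two ends force $d\delta=0$, and then $M=D$. This proves \eqref{eq:clopen}.

As $\sigma$ is continuous, $\T$ is closed by its definition and open in $\Omega(2)$ by \eqref{eq:clopen}.
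Its components are therefore components of $\Omega(2)$. They are spurious valleys because $L=2>1/2$ on them.
By \eqref{eq:clopen} again, $L\geq2$ on the open set $\{c\gamma>2\}\supseteq\T$, so all points of $\T$ are spurious minima.

Finally, delete the connection $d$.
The set $\T$ lies in this sub-network, since $d\gamma=0$ and $c\gamma=3$ on $\T$.
There \eqref{eq:loss} reads $2L=\|M-D\|_F^2+4$, so $\T$ is exactly its set of global minimizers.
\end{proof}

\begin{remark}
The example shows which descent path is lost.
A dense linear network of width two could move its output from $\diag(1,3,0)$ to $\diag(0,3,2)$ along
$3\bm e_2\bm e_2^\top+(1+\sin^2\varphi)\bm v\bm v^\top$, where $\bm v=(\cos\varphi,0,\sin\varphi)^\top$ and $0\leq\varphi\leq\pi/2$.
The loss $\frac12\big(5-(1+\sin^2\varphi)^2\big)$ decreases along the way.
This path uses the entry $(1,3)$, which our network holds at zero however wide it is.
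The range $p\geq2$ cannot be enlarged, since an effective network with one hidden neuron is dense.
\end{remark}

\begin{remark}
The argument also isolates the valley in the original example of \cite{lin}, whose target begins with the rows $(y_1,y_1,0)$, $(y_2,y_2+y_3,0)$, $(0,0,y_4)$, all $y_i$ being positive.
Let $D$ be that target with $y_4$ replaced by $0$.
Then $M=D$ forces $\alpha=\beta$ and hence $c\gamma=y_3$. On $\Omega(y_4^2/2)$, the chain \eqref{eq:key} holds with $2y_4$ in place of $4$.
So this step needs only $y_3>y_4$, as a footnote of \cite{lin} asserts; the proof written there assumes $y_3>4y_4$.
\end{remark}

\subsection{Extension}
The proof of the main theorem is complete.
Its valleys are flat, whereas some results concern valleys with non-empty interior \cite[Theorem 5]{lin} or strict sublevel sets \cite{nguyen18}.
The same example has valleys of these kinds too.

\begin{prop}
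In the network above, let $2<\lambda\leq2+1/160$.
Every component of $\{L\leq\lambda\}$ or of $\{L<\lambda\}$ that meets $\T$ has non-empty interior, and $L\geq2>\inf L$ on it.
\end{prop}

\begin{proof}
If $\|M-D\|_F\leq1/4$, then $a\alpha\geq3/4$ and $|b\beta|=|a\beta|\,|b\alpha|/|a\alpha|\leq1/12$, so $c\gamma\geq3-1/4-1/12>5/2$.
Thus any point with $c\gamma=5/2$ has $\|M-D\|_F>1/4$.
At such a point the first two inequalities of \eqref{eq:key}, which hold everywhere, give $5d\delta\leq\|M-D\|_F^2$.
By \eqref{eq:loss}, $L\geq2+\|M-D\|_F^2/10>\lambda$ there.
The component therefore avoids $\{c\gamma=5/2\}$. Being connected, it stays in $\{c\gamma>5/2\}$, where $L\geq2$.
By continuity of $L$, it contains a ball around each of its points in $\T$.
\end{proof}

\section{Conclusion}\label{sec:con}
A diagonal target and the chain \eqref{eq:key} suffice to prove the theorem of Lin, Sun and Zhang for all the widths and activations that it covers.
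The valley is identified through the output of the network, so its shape in parameter space never has to be determined.
The hypothesis $\sigma(0)=0$ is what turns pruned weights into zero features.
It would be interesting to find an equally short example for the unshifted Sigmoid and for Softplus.

\appendix
\section{Missing Proofs for Section~\ref{sec:sd}}\label{app:sd}

\subsection{Proof of Theorem~\ref{thm:sd}}
\begin{proof}
In a component $\mathcal C$ of a sublevel set, choose $(U,W)$ maximizing the rank of $H=\sigma(WX)$. Let $R$ be the row space of $H$.

Suppose that $V_j\not\subseteq R$ for some $j$.
The rows of $H$ indexed by $\{k:V_k=V_j\}$ lie in $V_j\cap R$, and there are at least $\dim V_j>\dim(V_j\cap R)$ of them.
So there are $\bm z\in\R^p$ and an index $k$ with $V_k=V_j$, $z_k=1$ and $\bm z^\top H=\bm 0$.
The path $U-t\,\bm u_k\bm z^\top$, $0\leq t\leq1$, keeps the output fixed and makes the $k$-th column of $U$ zero.
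Now move $\bm w_k$ along a segment to an admissible $\bm w$ with $\sigma(\bm w^\top X)\notin R$.
The output is again fixed, so we remain in $\mathcal C$.
The other rows still span $R$, so the rank has increased, a contradiction.

Hence $R=V_1+\dots+V_p$.
Every output of the network has its rows in this space, and so equals $U'H$ for some $U'$.
If $U^*$ solves the least-squares problem $\min_{U'}\|U'H-Y\|_F^2$, then $(U^*,W)$ is therefore a global minimizer.
Since $L(\cdot,W)$ is convex, the segment from $(U,W)$ to $(U^*,W)$ stays in the sublevel set, and hence in $\mathcal C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:analytic}}
\begin{proof}
Fix a neuron $j$, let $(\xi_1,\dots,\xi_n)$ be the row of $X$ provided by Assumption~\ref{ass:data}, and let $\bm z\perp V_j$.
Then $\sum_i z_i\sigma(t\xi_i)=0$ for all $t\in\R$.
Differentiating $l+kq$ times at $t=0$ and using Assumption~\ref{ass:act} gives
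\[
\sum_{i=1}^n (z_i\xi_i^{\,l})\,(\xi_i^{\,q})^k=0,\qquad k=0,\dots,n-1 .
\]
This is a Vandermonde system with distinct nodes $\xi_i^{\,q}$. As the $\xi_i$ are non-zero, $\bm z=\bm0$.
Thus every $V_j$ equals $\R^n$, and Theorem~\ref{thm:sd} applies because $p\geq n$.

That theorem also provides a point where $H=\sigma(WX)$ has rank $n$.
So $\det(H^\top H)$ is a real analytic function of the unpruned first-layer weights that is not identically zero.
The zero set of such a function on a Euclidean space has Lebesgue measure zero \cite{mityagin}.
\end{proof}

\end{document}
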